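# The Per-Sample Generalization Gap without Wishart Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Dorseuil, Atif and Cappé computed how much the loss of a fixed point drops, on average, when that point joins the training set of a Gaussian linear regression. Their derivation relies on inverse-Wishart theory and rank-one update formulas. We ask: *can the same result be read off a regression with a single feature?* We show that it can. One projection turns the problem with $p$ features and $n-1$ random observations into a problem with one feature and $n-p$ random observations. Minimizing a quadratic in one variable then gives the training and leave-one-out residuals together. This self-contained argument proves the exact formula and its expansion, with an explicit bound on the remainder.

## 1 Introduction

Membership inference attacks try to decide whether a given record was used to train a model [2]. Loss-based attacks exploit the fact that a model fits a record better after training on it [3, 4]. The size of this improvement varies from record to record, and it is usually estimated by training many shadow models.

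For Gaussian linear regression, Dorseuil, Atif and Cappé [1] obtained it in closed form. Their main theoretical result [1, Proposition 3.4] gives the expected gap between the leave-one-out and training losses of a fixed target. The proof combines the Sherman–Morrison formula, a cited theorem on inverse Wishart matrices, a conditional variance computation and the leave-one-out identity. Yet the answer involves the sample size and the dimension only through $n-p$, which suggests that the problem is one-dimensional.

We make this precise. In suitable coordinates, the prediction at the target depends on one regression coefficient. The other $p-1$ coefficients do not appear in the target's loss, so the same projection removes them whether or not the target is in the training set. What remains is the fit of a line through the origin.

Section 2 reviews earlier work. Section 3 states the reduction and the gap formula. Section 4 covers vector responses and the threshold attack of [1], and compares the two proofs. All proofs are in the appendices. The proof of the main result consists of Appendices A.1 and A.2.

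## 2 Related Work

**Per-Sample Membership Inference.** The model, the joint law of the two losses and the gap formula are due to [1], whose proof is the only earlier one we know. Michel, Basu and Kaufmann [5, Appendix I.3] find that the same two quantities, residual and population leverage, govern a gradient-based attack on linear regression. Our contribution is a simpler proof of the result of [1].

**Least Squares with Gaussian Design.** Exact prediction risks at a *random* test point are classical [6, 7]. They are usually derived from Wishart theory, and the fact used in [1] is [8, Theorem 3.2.12]. Obtaining such laws by rotating Gaussian vectors and conditioning is also an old idea; see Wijsman [9]. We borrow that idea and apply it to the least-squares criterion instead of the Gram matrix.

**Partial Regression.** Removing nuisance coefficients by projection is the Frisch–Waugh–Lovell method [10, 11], which goes back to Yule (see [12]). Reparametrizing so that a prediction becomes a coefficient is a textbook device [13, Chapter 6]. The leave-one-out identity is classical as well [14]. We prove the one instance of partial regression that we need, and the leave-one-out identity comes out as a consequence.

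## 3 Analysis of the Gap in the Linear Regression Case

### 3.1 Problem Setup and Notation

We use the model of [1]. Fix a target $(x,y)\in\mathbb R^p\times\mathbb R$, carrying the index $i$ in a dataset of size $n$, and assume $k:=n-p\ge1$.

The other $n-1$ feature vectors are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and form the rows of a matrix $A$. Their responses are $A\theta+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I_{n-1})$ is independent of $A$ and $\sigma>0$. Since $n-1\ge p$, the matrix $A$ has full column rank almost surely, and we work on this event.

Let $\hat\theta$ and $\hat\theta_{-i}$ be the least-squares estimators with and without the target. The residuals and the gap are

$$
e_i=y-x^\top\hat\theta,\qquad e_{-i}=y-x^\top\hat\theta_{-i},\qquad \Delta\ell_i=e_{-i}^2-e_i^2 .
$$

The target's population leverage and structural error, written $\bar h_{ii}$ and $\varepsilon_i$ in [1], are the constants

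$$
h=x^\top\Sigma^{-1}x,\qquad \varepsilon=y-x^\top\theta .
$$

### 3.2 Finite-Sample Distribution of the Residuals

The reduction to one feature gives the following description of both residuals.

**Lemma 3.1 (Both Residuals from One Regression).** *There are independent random variables $V\sim\chi^2_k$ and $Z\sim\mathcal N(0,1)$ such that, almost surely,*

$$
e_{-i}=\varepsilon+\sigma\sqrt{h/V}\,Z,\qquad e_i=\frac{V}{V+h}\,e_{-i}. \tag{1}
$$

In the reduced regression, $V$ is the sum of squares of the $k$ random feature values. Including the target adds $h$ to this sum, which explains the factor $V/(V+h)$.

### 3.3 The Expected Generalization Gap

Squaring (1) and averaging over $Z$ leads to the main result.

**Theorem 3.2 (Expected Generalization Gap).** *For every $k=n-p\ge1$,*

$$
\mathbb E[\Delta\ell_i]=\mathbb E_{V\sim\chi^2_k}\left[\Big(\varepsilon^2+\frac{\sigma^2h}{V}\Big)\frac{h(2V+h)}{(V+h)^2}\right] \tag{2}
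$$

*as an identity in $[0,\infty]$, and both sides are finite when $k\ge3$. As $k\to\infty$ with $h,\varepsilon,\sigma$ fixed,*

$$
\mathbb E[\Delta\ell_i]=\frac{2\varepsilon^2h}{k}+\frac{4\varepsilon^2h+h^2(2\sigma^2-3\varepsilon^2)}{k^2}+O(k^{-3}). \tag{3}
$$

*More precisely, for every $k>6$ there is $\rho\in[-3\sigma^2,\,4\varepsilon^2]$ such that*

$$
\mathbb E[\Delta\ell_i]=\frac{2\varepsilon^2h}{k-2}+\frac{(2\sigma^2-3\varepsilon^2)h^2}{(k-2)(k-4)}+\frac{\rho\,h^3}{(k-2)(k-4)(k-6)}. \tag{4}
$$

Equations (2) and (3) are Proposition 3.4 of [1], stated there for $k>4$. Equation (4) also applies when $h$ grows with the dimension. This is useful because a target drawn from the population has mean leverage $p$.

The theorem needs only the joint law of $V$ and $Z$. The next statement shows that they are in fact the variables defined in [1]. With Lemma 3.1, it recovers Lemma 3.1 and Proposition 3.2 of that paper in full.

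**Corollary 3.3 (Identification of $V$ and $Z$).** *Let $x\ne0$ and $G=A^\top A$, and let $h_{ii}=x^\top(G+xx^\top)^{-1}x$ be the empirical leverage. The variables constructed for Lemma 3.1 satisfy*

$$
V=\frac{h}{x^\top G^{-1}x},\qquad Z=-\frac{\sqrt V}{\sigma\sqrt h}\,x^\top G^{-1}A^\top\xi,\qquad h_{ii}=\frac{h}{V+h}.
$$

Appendix A proves these three statements.

## 4 Generalization and Comparison

### 4.1 Vector Responses

The multivariate version [1, Proposition A.1] needs no new computation.

**Corollary 4.1 (Multivariate Gap).** *Suppose the responses lie in $\mathbb R^q$, the noise vectors are i.i.d. $\mathcal N(0,\Sigma_y)$ with $\Sigma_y\succ0$ and independent of $A$, and the loss is the squared Euclidean norm. Then Theorem 3.2 holds with $\|\varepsilon\|^2$ in place of $\varepsilon^2$ and $\operatorname{tr}\Sigma_y$ in place of $\sigma^2$.*

### 4.2 The Threshold Attack

The remaining statement in Section 3 of [1] is its Corollary 3.3, which plays no role in the gap formula. It concerns the approximate model in which $V$ is replaced by $k$. Let $h>0$, $c=k/(k+h)$ and $\tau^2=\sigma^2h/k$. In that model the loss is $N^2$ for a non-member and $c^2N^2$ for a member, where $N\sim\mathcal N(\varepsilon,\tau^2)$. The error formula given in [1] holds, but the accompanying optimality claim needs a condition.

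**Proposition 4.2 (Threshold Attack).** *Let $F$ be the distribution function of $N^2$. For $\alpha\in(0,1)$, declaring membership when the loss is at most $F^{-1}(\alpha)$ has false positive rate $\alpha$ and false negative rate $1-F(F^{-1}(\alpha)/c^2)$. This test is most powerful for every $\alpha$ if and only if $\varepsilon^2\le\tau^2$.*

### 4.3 Differences Between the Two Proofs

| Ingredient | Proof in [1] | Present proof |
|---|---|---|
| Law of $V$ | Cited inverse-Wishart theorem | Sum of $k$ squared standard Gaussians |
| Formula for $e_{-i}$ | Matrix form of the estimator and its conditional variance | Equation (7) with $w=0$ |
| Ratio $e_i/e_{-i}$ | Sherman–Morrison and the leave-one-out identity | Equation (7) with $w=1$ |
| Expansion | Series near $1/V=0$, then expectation | One inequality valid for all $V>0$ |
| Vector responses | A second derivation | A sum over coordinates |

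A self-contained version of the proof in [1] must first establish the inverse-Wishart law. The standard way is to rotate, identify an entry of $G^{-1}$ through a Schur complement, and find the law of that complement by projection. The second and third rows of the table then remain to be proved. Our proof keeps only the rotation and the projection. Applied to the criterion, they deliver the first three rows at once, and no random matrix is inverted.

Appendix B proves Corollary 4.1 and Proposition 4.2.

## 5 Conclusion

Seen from a fixed target, Gaussian least squares is a one-feature regression on $n-p$ random observations. The exact gap formula of [1] follows by minimizing a scalar quadratic, and its expansion follows from Taylor's theorem.

The argument has the same scope as the original. It needs Gaussian features and an unpenalized fit with $n>p$, and it says nothing about the surrogate scores that [1] proposes for deep networks.

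## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.1 (Both Residuals from One Regression)

**Put the target on the first axis.** Choose an orthogonal matrix $R$ with $R^\top\Sigma^{-1/2}x=(\sqrt h,0,\dots,0)^\top$, and set $M=\Sigma^{-1/2}R$. Then $AM$ has i.i.d. standard Gaussian entries. Write $AM=[\,a\ \ B\,]$, where $a$ is the first column.

Parametrize the coefficient vector as $\theta+M\binom{t}{u}$, with $t\in\mathbb R$ and $u\in\mathbb R^{p-1}$. The target's residual is then $\varepsilon-\sqrt h\,t$, and the least-squares criterion is

$$
\|\xi-ta-Bu\|^2+w\,(\varepsilon-\sqrt h\,t)^2, \tag{5}
$$

where $w=1$ if the target is included and $w=0$ if it is not.

**Minimize over $u$.** The orthogonal complement of the columns of $B$ has dimension $(n-1)-(p-1)=k$. Let the rows of $Q$ be an orthonormal basis of it, built from $B$ alone by Gram–Schmidt ($Q=I$ if $p=1$). For every vector $z$ we have $\min_u\|z-Bu\|^2=\|Qz\|^2$. With $b=Qa$ and $\eta=Q\xi$, the criterion (5) therefore reduces to

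$$
\|\eta-tb\|^2+w\,(\varepsilon-\sqrt h\,t)^2. \tag{6}
$$

Since $a$, $\xi$ and $B$ are independent and $QQ^\top=I_k$, conditionally on $B$ the vectors $b\sim\mathcal N(0,I_k)$ and $\eta\sim\mathcal N(0,\sigma^2I_k)$ are independent. Hence the same holds unconditionally. Set

$$
V=\|b\|^2,\qquad Z=-\frac{b^\top\eta}{\sigma\sqrt V}.
$$

Then $V\sim\chi^2_k$. Given $b$, the variable $Z$ is standard Gaussian, so it is standard Gaussian and independent of $V$.

**Minimize over $t$.** The quadratic (6) is smallest at $t=(b^\top\eta+w\sqrt h\,\varepsilon)/(V+wh)$. There the target's residual is

$$
\varepsilon-\sqrt h\,t=\frac{V\varepsilon-\sqrt h\,b^\top\eta}{V+wh}=\frac{V}{V+wh}\Big(\varepsilon+\sigma\sqrt{h/V}\,Z\Big). \tag{7}
$$

Taking $w=0$ and $w=1$ gives (1). ∎

### A.2 Proof of Theorem 3.2 (Expected Generalization Gap)

Put $s=h/V$ and $\varphi(s)=1-(1+s)^{-2}=h(2V+h)/(V+h)^2$. By (1),

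$$
\Delta\ell_i=(\varepsilon+\sigma\sqrt s\,Z)^2\,\varphi(s)\ \ge 0 .
$$

Integrating first over $Z$ gives $\mathbb E[\Delta\ell_i]=\mathbb E[(\varepsilon^2+\sigma^2s)\varphi(s)]$, which is (2). Integration against the $\chi^2_k$ density gives

$$
\mathbb E[s^j]=\frac{h^j\,\Gamma(k/2-j)}{2^j\,\Gamma(k/2)}=\frac{h^j}{(k-2)(k-4)\cdots(k-2j)}\qquad(k>2j). \tag{8}
$$

As $\varphi\le1$, the case $j=1$ shows that (2) is finite for $k\ge3$.

On $[0,\infty)$ we have $\varphi''=-6(1+s)^{-4}\in[-6,0]$ and $\varphi'''=24(1+s)^{-5}\in[0,24]$. Taylor's theorem thus gives, for all $s\ge0$,

$$
-3s^2\le\varphi(s)-2s\le0,\qquad 0\le\varphi(s)-2s+3s^2\le4s^3 .
$$

Multiply the first chain by $\sigma^2s$ and the second by $\varepsilon^2$, and add:

$$
-3\sigma^2s^3\le(\varepsilon^2+\sigma^2s)\varphi(s)-2\varepsilon^2s-(2\sigma^2-3\varepsilon^2)s^2\le4\varepsilon^2s^3 .
$$

Taking expectations with (8) proves (4). Finally, (3) follows from (4) because

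$$
\frac1{k-2}=\frac1k+\frac2{k^2}+O(k^{-3}),\qquad \frac1{(k-2)(k-4)}=\frac1{k^2}+O(k^{-3}).\qquad ∎
$$

### A.3 Proof of Corollary 3.3 (Identification of $V$ and $Z$)

Fix $A$, and hence $Q$, $b$ and $V$. The first equality in (7) holds for all values of $\varepsilon$ and $\xi$, so we may compare coefficients with the usual least-squares formulas.

These formulas give $e_{-i}=\varepsilon-g^\top\xi$ with $g=AG^{-1}x$. By (7) with $w=0$, we get $g=\sqrt h\,Q^\top b/V$. Therefore

$$
x^\top G^{-1}x=\|g\|^2=h/V,\qquad x^\top G^{-1}A^\top\xi=g^\top\xi=-\sigma\sqrt{h/V}\,Z .
$$

They also show that the coefficient of $\varepsilon$ in $e_i$ is $1-h_{ii}$. By (7) with $w=1$, this coefficient is $V/(V+h)$. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Corollary 4.1 (Multivariate Gap)

Least squares fits each response coordinate separately, and the gap is the sum of the $q$ coordinate gaps. Coordinate $j$ follows the scalar model with leverage $h$, error $\varepsilon_j$ and noise variance $(\Sigma_y)_{jj}$. Formulas (2)–(4) and the bounds on $\rho$ are linear in $(\varepsilon^2,\sigma^2)$, so it suffices to sum over $j$. ∎

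### B.2 Proof of Proposition 4.2 (Threshold Attack)

The two error rates follow from $\mathbb P(N^2\le\gamma)=F(\gamma)$ and $\mathbb P(c^2N^2>\gamma)=1-F(\gamma/c^2)$.

Let $m=|\varepsilon|/\tau^2$. The density of $|N|$ is $f(r)\propto e^{-r^2/(2\tau^2)}\cosh(mr)$ for $r>0$. The likelihood ratio at the absolute residual $r$ is $L(r)=f(r/c)/(cf(r))$, so

$$
r\,(\log L)'(r)=\psi(r/c)-\psi(r),\qquad\text{where }\ \psi(r)=mr\tanh(mr)-r^2/\tau^2 .
$$

Moreover,

$$
\frac{\psi'(r)}{r}=\frac{m\tanh(mr)}{r}+\frac{m^2}{\cosh^2(mr)}-\frac2{\tau^2}\ \le\ \frac{2(\varepsilon^2-\tau^2)}{\tau^4},
$$

and the left side tends to the right side as $r\to0$.

If $\varepsilon^2\le\tau^2$, then $\psi$ is nonincreasing. Since $c<1$, so is $L$, and the Neyman–Pearson lemma shows that the threshold test is most powerful.

If $\varepsilon^2>\tau^2$, then $\psi$ is strictly increasing near $0$, so $L$ is strictly increasing on some interval $(0,r_0)$. For small $\alpha$, replace the test's interval $[0,\sqrt{F^{-1}(\alpha)}\,]$ by a disjoint interval in $(0,r_0)$ with the same probability $\alpha$ under $f$. This keeps the false positive rate and strictly increases the power. ∎
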